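\documentclass[11pt]{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\oR}{\overline{R}}
\newcommand{\uR}{\underline{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}

\title{Class-wise Double Descent in Gradient-Trained Two Layer Neural Networks for Binary Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The peak of a double descent curve is usually located by counting parameters. We prove that training can put it elsewhere. We study a two-layer ReLU network for a Gaussian mixture with a large signal-to-noise ratio, when the sample size $n$ is proportional to the dimension $d$. Both layers are trained by gradient flow on the square loss with weight decay, from small weights and for unlimited time. The width may be anything from two to nearly exponential in $d$. We determine the trained network and derive explicit formulas for its test error. Under weak regularization there is one peak for each class, at the point where the size of that class equals $d$, whatever the width. Without regularization, and with a logarithmic signal-to-noise ratio, the first peak is a sharp threshold above which the network stops interpolating. Global minimizers of the same regularized objective have a much smaller error at these points, so the peaks are produced by the training.
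\end{abstract}

\section{Introduction}

Neural networks often have many more parameters than training samples and still predict well. Belkin, Hsu, Ma and Mandal \cite{BHMM} related this to the classical U-shaped risk curve through the double descent phenomenon: the test error peaks where the model is just able to fit the data, and falls again beyond that point. A peak can also appear when the model is fixed and the sample grows, so that more data can hurt \cite{Nak}.

Abeykoon, Beknazaryan and Sang \cite{ABS} asked for a theory of this effect in two-layer ReLU classifiers, in terms of the ratio $\alpha=n/d$. Their motivating experiment contains a puzzle. A network with several hundred parameters is trained on $d=30$ features, and its test error has a bump near $n=d$, far below the parameter count. Their theory concerns one hidden unit and no training algorithm, and so it does not reach this puzzle. We take up the question behind it. Does a wide ReLU network, as produced by gradient training, have a peak when $n$ is proportional to $d$? If it does, where is the peak, and what causes it?

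\subsection{Various approaches to double descent}

Exact test error curves are known for linear classifiers on Gaussian mixtures \cite{DKT,Mig} and for random features \cite{MM}. Random features can show one peak at $n=d$ and another at the parameter count \cite{DSB}. These are convex problems in which no features are learned. The formulas of \cite{ABS} coincide with those of a linear ridge classifier. They come from a Gaussian comparison in which the remainder term still contains the Gaussian data, and we do not rely on them.

For learned features, high-dimensional limits have been obtained for one gradient step \cite{Ba}, for bounded time and width \cite{CCM}, for quadratic activations \cite{MBB}, and by non-rigorous dynamical mean field theory \cite{MU}.

A different line of work follows ReLU networks to the end of training. It builds on the early alignment of small neurons \cite{MBG}, or on special geometry of the data. The inputs are assumed to be orthogonal or nearly so \cite{BPF,Lai}, or orthogonally separable \cite{PL,MMV}. For the mixture below, orthogonal separability requires a squared signal strength of order at least $\sqrt d$. Error bounds for leaky ReLU networks with $d\ge Cn$ appear in \cite{Kar}, and \cite{TXS} treats two neurons and a noiseless linear target with $n\ge Cd$.

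The closest result is due to Boursier and Flammarion \cite{BF}. They consider a linear target and inputs that avoid a neighborhood of its zero set. For $n\gtrsim d^3\log d$ they prove that a network of any width converges to two least squares fits, one on each half of the data. They call the sample size at which interpolation stops the \emph{optimization threshold}. The form of our limiting network, and the division of training into stages, come from this line of work. These results do not cover the range of $n/d$ in which the threshold and the peaks occur.

\subsection{Our contribution}

We treat every ratio $\alpha$ for a mixture with class probabilities $\rho_{1},\rho_{-1}$ and a sufficiently large signal strength $\mu$.
\begin{itemize}
\item With weight decay, gradient flow brings every neuron close to one of two regularized least squares fits, one for each class, and keeps it there forever. The test error is then given by explicit formulas (Theorem \ref{main}). Here $\mu$ and the initial scale can be constants independent of $n$, $d$ and the width.
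\item Under weak regularization the error peaks at $\alpha=1/\rho_1$ and at $\alpha=1/\rho_{-1}$. Equal classes give a double descent with its peak at $n=2d$. Unequal classes give a triple descent (Corollary \ref{peaks}).
\item Without weight decay, and for $\mu^2\ge C\log n$, the optimization threshold is exactly $\alpha=1/\max(\rho_1,\rho_{-1})$, independently of the width (Theorem \ref{main}(iv)).
\item At the peaks, every global minimizer of the training objective is far more accurate than the trained network (Theorem \ref{global}).
\end{itemize}
To our knowledge this is the first proof of a sample-wise double descent curve for a ReLU network with both layers trained for unlimited time in the feature learning regime.

The main difficulty is that the activation pattern does not split the sample by class. When $\mu$ is constant, each neuron has the wrong activation on a positive fraction of the training points. We control their effect for infinite time, with bounds that do not depend on the dimension or the width.

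\section{Visualizing the class-wise double descent}

After training, a neuron with positive output weight is active on almost all positive examples and on almost no negative ones. All such neurons point in nearly the same direction. Together they act as one vector with $d$ coordinates, which must give the same output on $\rho_1n$ noisy inputs. This problem is ill conditioned at $\rho_1n=d$. The negative neurons meet the same problem at $\rho_{-1}n=d$.

For a strong signal, the test error (with a zero output counted as a mistake) is roughly $\exp(-\mu^2I/2)$. As the regularization vanishes, the exponent becomes
\begin{equation}\label{I0}
I(\alpha,0)=\min_{y=\pm1}\Big\{1-\min\Big(\alpha\rho_y,\frac1{\alpha\rho_y}\Big)\Big\}.
\end{equation}
The value $1$ is that of the best possible classifier, and a zero is a peak of the error. Table \ref{tab} lists some values. The linear row is the same calculation with all points $y_ix_i$ placed in one class.

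\begin{table}[h]
\centering
\begin{tabular}{l|cccccccc}
$\alpha$&$0.5$&$1$&$10/7$&$2$&$2.5$&$10/3$&$5$&$10$\\\hline
linear least squares&.50&\textbf{0}&.30&.50&.60&.70&.80&.90\\
ReLU network, $\rho_1=0.5$&.75&.50&.29&\textbf{0}&.20&.40&.60&.80\\
ReLU network, $\rho_1=0.7$&.65&.30&\textbf{0}&.29&.25&\textbf{0}&.33&.67
\end{tabular}
\caption{The error exponent without regularization. Larger values mean smaller error.}\label{tab}
\end{table}

\section{Two layer neural network with ReLU activation function}

\subsection{Data generation: the teacher model}
Let $\eta$ be uniform on the unit sphere of $\R^d$. The labels $y_i\in\{-1,1\}$ take the value $y$ with probability $\rho_y\in(0,1)$, and
\[
x_i=\mu y_i\eta+z_i,\qquad z_i\sim\mathcal N(0,I_d),\qquad 1\le i\le n .
\]
The variables $\eta,y_i,z_i$ are independent. We write $Z$ for the matrix with rows $z_i^T$, $n_y$ for the size of class $y$, and $|\cdot|$ for the Euclidean norm. On $\R^n$ we also use $\langle u,v\rangle_n=\frac1n\sum_iu_iv_i$ and its norm $\|\cdot\|_n$.

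\subsection{Student model, loss and training}
With $\sigma(t)=\max(t,0)$, the network of width $k$ and its objective are
\[
f(x)=\sum_{j=1}^ka_j\,\sigma\Big(\frac{w_j^Tx}{\mu}\Big),\qquad
\cL=\frac{\mu^2}{2n}\sum_{i=1}^n\big(1-y_if(x_i)\big)^2+\frac\lambda2\sum_{j=1}^k\big(a_j^2+|w_j|^2\big).
\]
Dividing the input by $\mu$ gives the class means unit length. The factor $\mu^2$ fixes the units of time and of $\lambda\ge0$. Put $h=\mu f$ and $u_i=\mu y_i-h(x_i)$. A \emph{gradient flow} is any locally absolutely continuous solution of
\begin{equation}\label{flow}
\dot w_j=\frac{a_j}n\sum_iu_ig_{ij}x_i-\lambda w_j,\qquad
\dot a_j=\frac1n\sum_iu_i\sigma(w_j^Tx_i)-\lambda a_j,\qquad g_{ij}\in\partial\sigma(w_j^Tx_i).
\end{equation}
An absolutely continuous function has derivative zero almost everywhere on its zero set. Hence $\frac d{dt}\sigma(w_j^Tx_i)=g_{ij}\dot w_j^Tx_i$ and $\dot\cL=-\sum_j(\dot a_j^2+|\dot w_j|^2)$ almost everywhere. Solutions exist locally \cite{Fil}, and this identity rules out blow-up. Our results hold for every solution. We write $f_t$ for the network at time $t$.

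We start from balanced weights, $|a_j|=|w_j|>0$. By \eqref{flow}, the weights stay balanced and $|\dot a_j|/|a_j|$ is locally bounded. Thus $\chi_j=\operatorname{sign}a_j$ is constant. Define
\[
m_j=a_j^2,\quad\theta_j=\frac{w_j}{|w_j|},\quad M_y=\sum_{\chi_j=y}m_j,\quad M=M_1+M_{-1},\quad F_j=\frac{\chi_j}n\sum_iu_ig_{ij}x_i .
\]
Then $\cL=\frac12\|u\|_n^2+\lambda M$ and
\begin{equation}\label{polar}
\dot w_j=|w_j|F_j-\lambda w_j,\qquad\dot\theta_j=F_j-(\theta_j^TF_j)\theta_j,\qquad\dot m_j=2m_j(\theta_j^TF_j-\lambda).
\end{equation}

\subsection{Asymptotic setting and fixed quantities}
We fix $\alpha>0$, $\rho_1$ and $\lambda$, and let $d\to\infty$ with $n/d\to\alpha$. Positive constants $c,C$, with or without subscripts, and those in $O(\cdot)$ depend only on $\alpha,\rho_1,\lambda$. The signal, the width and the initial weights may depend on $d$. For a sufficiently large constant $C_0$ we assume the following.
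\begin{itemize}
\item[(A1)] $\mu\ge C_0$ and $\mu^2\log k=o(d)$.
\item[(A2)] The initial weights are deterministic and balanced, $M_y(0)\ge e^{-\mu^2}$ for both $y$, and $\eps:=M(0)\le\mu^{-C_0}$.
\item[(A3)] If $\lambda=0$, then $\alpha\rho_y\ne1$ for both $y$ and $\eps\le n^{-C_0}$. This forces $\mu^2\ge C_0\log n$.
\end{itemize}
The initial directions are arbitrary. Random weights independent of $\eta$ and the data are covered by conditioning.

For each class, let $U_y$ minimize the convex function
\begin{equation}\label{J}
J_y(U)=\frac1{2n}\sum_{y_i=y}(\mu-U^Tx_i)^2+\lambda|U|,
\end{equation}
taking the minimizer of least norm when $\lambda=0$. The limiting network and its parameters are
\[
f^*(x)=\frac{\sigma(U_1^Tx)-\sigma(U_{-1}^Tx)}\mu,\qquad s_y=yU_y^T\eta,\qquad r_y=|U_y|^2 .
\]

\section{Generalization}

A ReLU network can output zero with positive probability. For a new pair $(x,y)$, and conditionally on $\eta$ and the training data, we therefore define
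\[
\uR(f)=\PP(yf(x)<0),\qquad\oR(f)=\PP(yf(x)\le0).
\]
Under any rule for ties, the test error lies between these numbers. Given $y$, the pair $(X,X')=(U_y^Tx,U_{-y}^Tx)$ is Gaussian with means $(\mu s_y,-\mu s_{-y})$, variances $(r_y,r_{-y})$ and covariance $U_1^TU_{-1}$. Thus
\begin{equation}\label{R}
\uR(f^*)=\sum_y\rho_y\PP\big(\sigma(X)<X'\mid y\big),\qquad
\oR(f^*)=\sum_y\rho_y\PP\big(X\le\sigma(X')\mid y\big).
\end{equation}
These probabilities are small, so we need to approximate them with a small relative error.

\begin{theorem}\label{gen}
Suppose that $s_y\ge1/4$ and $|U_y|\le C_1$ for both $y$, that $\mu$ is large, and that $e^{-\mu^2}\le\delta\le\mu^{-3}$. If a balanced network satisfies $\max_j|M_{\chi_j}\theta_j-U_{\chi_j}|\le\delta$, then
\[
(1-C\mu^2\delta)\,\uR(f^*)\le\uR(f)\le\oR(f)\le(1+C\mu^2\delta)\,\oR(f^*).
\]
If also $k\le e^{\mu^2}$, then $\uR(f)/\uR(f^*)$ and $\oR(f)/\oR(f^*)$ are both $1+O(\mu^2\delta)$.
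\end{theorem}

\begin{proof}
Let $b_j=M_{\chi_j}\theta_j-U_{\chi_j}$, $h^*=\mu f^*$ and $b=8\mu\delta$. We have
\[
h(x)=\sum_j\chi_j\frac{m_j}{M_{\chi_j}}\sigma\big((U_{\chi_j}+b_j)^Tx\big),\qquad
|h(x)-h^*(x)|\le\sum_j\frac{m_j}{M_{\chi_j}}|b_j^Tx| .
\]
The last sum is $2\delta$-Lipschitz and has mean at most $4\mu\delta$ given $y$. By Gaussian concentration it is at most $b$ outside an event of probability $e^{-2\mu^2}$.

Put $x^\pm=x\pm4by\eta$. Passing from $x$ to $x^+$ increases both $X$ and $-X'$ by at least $b$. Outside the exceptional event, $yh(x)\le0$ gives $X-\sigma(X')\le b$, and hence $yh^*(x^-)\le0$. Likewise $yh^*(x^+)<0$ gives $\sigma(X)-X'<-b$, and hence $yh(x)<0$. If $k\le e^{\mu^2}$, a union bound gives $\max_j|b_j^Tx|\le b$ outside probability $e^{-2\mu^2}$. In that case $yh^*(x^-)\le yh(x)\le yh^*(x^+)$.

It remains to remove the shifts. For $|t|\le1$ and any Borel set $A$, bounding the ratio of Gaussian densities on $\{|z^T\eta|\le4\mu\}$ gives
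\[
\PP(z+t\eta\in A)\le e^{4\mu|t|}\,\PP(z\in A)+e^{-2\mu^2}.
\]
With $|t|=4b$, this proves all claims up to an additive $O(e^{-2\mu^2})$. If $yx^T\eta\le-8C_1$, then $X<0<X'$ with conditional probability at least $1/2$. Therefore $\uR(f^*)\ge\frac12\Phi(-\mu-8C_1)\ge e^{-\mu^2}$, where $\Phi$ is the normal distribution function. The additive term is thus $O(\delta)\uR(f^*)$.
\end{proof}

\section{Regularized empirical risk under gradient flow}

In this section we show that training produces the closeness required by Theorem \ref{gen}. Let $L=2+\alpha^{-1/2}$ and $H_y=\frac1n\sum_{y_i=y}x_ix_i^T$. We work on the event that
\begin{equation}\label{E}
\begin{gathered}
n_y\ge\rho_yn/2,\qquad\|Zv\|_n\le L|v|\ \text{ for all }v\in\R^d,\\
\text{and, if }\lambda=0,\text{ the nonzero eigenvalues of }H_y\text{ are at least }c .
\end{gathered}
\end{equation}
On this event $|\frac1n\sum_iv_ix_i|\le2\mu\|v\|_n$ for all $v\in\R^n$.

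We will often use one fact about motion on the sphere. Suppose that $\dot\theta=(I-\theta\theta^T)(pv+E)$, where $v$ is a fixed unit vector and $p\ge0$. If $\delta=|\theta-v|\le1$, then
\begin{equation}\label{sphere}
\dot\delta\le-\tfrac34p\,\delta+|E| .
\end{equation}
This follows from $(\theta-v)^T(I-\theta\theta^T)v=-\delta^2(1-\delta^2/4)$.

\subsection{A reference neuron for each class}
Fix $y$, which we omit from the notation where possible. Let $\bar x$ be the mean of class $y$ and set
\[
\bar\eta=\frac{\bar x}{|\bar x|},\quad S=\frac1n\sum_{y_i=y}(x_i-\bar x)(x_i-\bar x)^T,\quad K=\frac{n_y}n|\bar x|^2,\quad p(U)=K\Big(\frac\mu{|\bar x|}-U^T\bar\eta\Big).
\]
By \eqref{E}, $|\bar x-\mu y\eta|\le C$ and $\|S\|\le L^2$. Hence $|\bar\eta-y\eta|\le C/\mu$ and $c\mu^2\le K\le C\mu^2$. We have
\begin{equation}\label{B}
\begin{gathered}
B_y(U):=\frac1n\sum_{y_i=y}(\mu-U^Tx_i)x_i=p(U)\bar\eta-SU,\\
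J_y(U)=\frac{p(U)^2}{2K}+\frac12U^TSU+\lambda|U| .
\end{gathered}
\end{equation}
The reference neuron sees exactly the samples of class $y$. It is defined by
\[
\dot w=|w|B_y(V)-\lambda w,\qquad V=|w|w,\qquad\vartheta=w/|w|,\qquad w(0)=e^{-\mu^2}\bar\eta .
\]
Write $\theta_y^*=U_y/|U_y|$. The next lemma is proved in Section \ref{Sref}.

\begin{lemma}\label{ref}
There is $c_1\in(0,1/4)$ such that the following hold on the event \eqref{E}.
\begin{itemize}
\item[(a)] $U_y^T\bar\eta\ge1/2$, $|U_y|\le C$, $J_y(U_y)\le C$ and $B_y(U_y)=\lambda\theta_y^*$.
\item[(b)] For all $t\ge0$ we have $\vartheta^T\bar\eta\ge3c_1$, $p(V)\ge-C$ and $|V-U_y|\le Ce^{-ct}$. The curve $\vartheta$ has length at most $C\mu^2$.
\item[(c)] For each $\xi\in[2e^{-\mu^2},1/2]$ there is a time at which $|w|+w^T\bar\eta=\xi$ and $|\vartheta-\bar\eta|\le C\xi^2$.
\end{itemize}
\end{lemma}

\subsection{Samples with the wrong activation}
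Call neuron $j$ \emph{oriented} if $\chi_j\theta_j^T\eta\ge c_1$. This holds whenever $\theta_j$ is within $c_1$ of the reference curve of class $\chi_j$, or of its limit $\theta^*_{\chi_j}$. Define
\[
W_j=\{i:\chi_jy_i\theta_j^Tx_i\le0\},\qquad N_{ij}=|\theta_j^Tx_i|\one_{W_j}(i),\qquad\hat U_y=\sum_{\chi_j=y}m_j\theta_j ,
\]
and $N_j=(N_{ij})_i$. Outside $W_j$ we have $g_{ij}=\one\{y_i=\chi_j\}$. For all $i$ we have $\sigma(\theta_j^Tx_i)=\one\{y_i=\chi_j\}\theta_j^Tx_i+N_{ij}$, so
\begin{equation}\label{res}
u_i=\hat u_i-\sum_j\chi_jm_jN_{ij},\qquad\hat u_i:=y_i(\mu-\hat U_{y_i}^Tx_i).
\end{equation}
Also put $u_i^*=y_i(\mu-U_{y_i}^Tx_i)$ and $\delta_j=|\theta_j-\theta_{\chi_j}^*|$. For a constant $\gamma\in(0,c_1/2]$ chosen below, let
\[
\pi_i(\theta)=(|z_i^T\theta|-\gamma\mu)_+,\qquad\pi(\theta)=\|(\pi_i(\theta))_i\|_n,\qquad\zeta=\sup_{y,\,t\ge0}\pi(\vartheta_y(t)).
\]
The function $\pi$ is $L$-Lipschitz and is at most $L$ on the unit sphere. By continuity, $\pi(\theta_y^*)\le\zeta$.

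\begin{lemma}\label{gate}
Suppose that all neurons are oriented and $\mu\ge1/\gamma$. With constants independent of $\gamma$:
\begin{itemize}
\item[(a)] $\|N_j\|_n\le\pi(\theta_j)$ and $\|\one_{W_j}\|_n\le C\pi(\theta_j)/\mu$. If $v$ is supported on $W_j$, then $|\frac1n\sum_iv_ix_i|\le C\|v\|_n$.
\item[(b)] $|F_j-B_{\chi_j}(\hat U_{\chi_j})|\le C(1+M)\max_l\pi(\theta_l)$.
\item[(c)] $\|u^*\one_{W_j}\|_n\le C\gamma\delta_j+C\zeta$.
\end{itemize}
\end{lemma}

\begin{proof}
For $i\in W_j$ we have $0\le|\theta_j^Tx_i|\le|z_i^T\theta_j|-c_1\mu$. Hence $\pi_i(\theta_j)\ge\max(N_{ij},c_1\mu/2)$, which gives the first two bounds of (a). The third follows from $|\frac1n\sum_iv_ix_i|\le(\mu\|\one_{W_j}\|_n+L)\|v\|_n$.

By \eqref{res}, the difference in (b) is $\chi_j$ times
\[
\frac1n\sum_{i\in W_j}\hat u_i\big(g_{ij}-\one\{y_i=\chi_j\}\big)x_i-\sum_l\chi_lm_l\,\frac1n\sum_{i\in W_l}N_{il}g_{ij}x_i .
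\]
Apply (a) to each sum, using $|\hat u_i|\le(1+2M)\mu+\sum_lm_l\pi_i(\theta_l)$.

Finally, $J_y(U_y)\le C$ gives $|\mu-U_y^T\bar x|\le C$. Therefore $|u_i^*|\le C+C|z_i^T\theta_{y_i}^*|\le C\gamma\mu+C\pi_i(\theta_{y_i}^*)$. Part (c) follows from (a) and $\pi(\theta_j)\le L\delta_j+\zeta$.
\end{proof}

The inputs have size $\mu$ along $\eta$, but (b) contains no factor $\mu$. This is what will allow a comparison over long times. If $\lambda=0$ we take $\gamma=c_1/2$. If $\lambda>0$ we fix $\gamma$ so small that (a) and (c) give
\begin{equation}\label{gamma}
\Big|\frac1n\sum_iu_i^*\big(g_{ij}-\one\{y_i=\chi_j\}\big)x_i\Big|\le\frac\lambda4\delta_j+C\zeta,\qquad
|\langle u^*,N_j\rangle_n|\le\frac\lambda4\delta_j^2+C\zeta .
\end{equation}
Write $\theta_j=\beta_j\chi_j\eta+(1-\beta_j^2)^{1/2}\phi_j$, where $\phi_j\perp\eta$ is a unit vector. The following lemma is proved in Section \ref{Sprob}.

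\begin{lemma}\label{prob}
With probability tending to one, \eqref{E} holds and $\zeta\le e^{-c\mu^2}\le\eps^c$. Moreover, for every $j$, $|\beta_j(0)|\le1/(4\mu)$ and at least $cn$ indices satisfy $y_i=\chi_j$ and $z_i^T\phi_j(0)\ge2$.
\end{lemma}

\subsection{Training procedure}
We now follow the flow on the event of Lemma \ref{prob}. The argument is deterministic, and its constants do not depend on $C_0$ once $C_0$ is large.

\medskip\noindent\underline{\textbf{Stage 1: alignment with the class means}}\medskip

Let $t_0=\log(1/\eps)/(20\mu^2)$. While $M\le1/2$ we have $\|(h(x_i))_i\|_n\le2\mu M\le\mu$. Thus $|F_j|\le4\mu^2$ and $|\dot m_j|\le10\mu^2m_j$. It follows that on $[0,t_0]$
\begin{equation}\label{mass}
e^{-3\mu^2/2}\le M_y\le M\le\sqrt\eps\le1/\mu .
\end{equation}
On this interval $F_j=\mu^2A_j\chi_j\eta+O(\mu)$, where $A_j=\frac1n\sum_ig_{ij}$. Hence
\[
\dot\beta_j=\mu^2A_j(1-\beta_j^2)+O(\mu),\qquad|\dot\phi_j|\le C\mu\ \text{ while }|\beta_j|\le1/2 .
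\]
For a sample with $y_i=\chi_j$,
\[
\theta_j^Tx_i=\beta_j(\mu+\chi_jz_i^T\eta)+(1-\beta_j^2)^{1/2}z_i^T\phi_j .
\]
Suppose that $-1/(3\mu)\le\beta_j\le1/2$ and $|\phi_j-\phi_j(0)|\le\mu^{-1/2}$. By \eqref{E} and Markov's inequality, all but $O(n/\mu)$ of the indices in Lemma \ref{prob} have $|z_i^T\eta|\le\mu$ and $z_i^T\phi_j\ge1$. For them $\theta_j^Tx_i\ge-2/3+\sqrt3/2>0$. So $A_j\ge c$ and $\dot\beta_j\ge c\mu^2$. In time $C/\mu^2$ the vector $\phi_j$ moves by only $C/\mu$, so $\beta_j$ reaches $1/2$ within that time.

When $\beta_j\ge1/4$, an inactive sample of class $\chi_j$ has $|z_i^T\theta_j|\ge\mu/4$. There are $O(n/\mu^2)$ such samples, so again $A_j\ge c$. Since $\mu^2t_0$ is large, we conclude that $\beta_j\ge3/4$ on $[t_0/2,t_0]$ for every $j$.

On that interval all neurons are oriented and $\delta=\max_j|\theta_j-\bar\eta_{\chi_j}|\le1$. Since $\bar\eta=\vartheta(0)$, Lemma \ref{gate}(b) gives $F_j=p(0)\bar\eta+O(\mu^2\sqrt\eps+\delta+\zeta)$. By \eqref{sphere}, $\dot\delta\le-c\mu^2\delta+C(\mu^2\sqrt\eps+\zeta)$. Therefore
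\begin{equation}\label{aligned}
\max_j|\theta_j(t_0)-\bar\eta_{\chi_j}|\le e^{-c\mu^2t_0}+C(\sqrt\eps+\zeta)\le\eps^c .
\end{equation}

\medskip\noindent\underline{\textbf{Stage 2: a change of variables that removes the large force}}\medskip

The force $p(\hat U)\bar\eta$ has Lipschitz constant of order $\mu^2$, so a direct Gronwall estimate would lose a factor $e^{C\mu^2t}$. We avoid this with stereographic coordinates. For the neurons of one sign $y$, put
\[
\xi_j=|w_j|+w_j^T\bar\eta,\qquad v_j=\frac{(I-\bar\eta\bar\eta^T)w_j}{\xi_j},\qquad\Xi^2=\sum_{\chi_j=y}\xi_j^2 .
\]
Then
\begin{equation}\label{stereo}
\theta_j=\frac{(1-|v_j|^2)\bar\eta+2v_j}{1+|v_j|^2},\qquad m_j=\frac{\xi_j^2(1+|v_j|^2)^2}4,\qquad m_j\theta_j^T\bar\eta=\frac{\xi_j^2(1-|v_j|^4)}4 .
\end{equation}
Write $F_j=p\bar\eta+G_j$ with $p=p(\hat U_y)$. Equation \eqref{polar} becomes
\begin{equation}\label{cone}
\begin{aligned}
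\dot\xi_j/\xi_j&=p-\lambda+(\bar\eta+v_j)^TG_j,\\
\dot v_j&=-pv_j+\Big[\tfrac12(1+|v_j|^2)(I-\bar\eta\bar\eta^T)-v_j(\bar\eta+v_j)^T\Big]G_j .
\end{aligned}
\end{equation}
The reference neuron has coordinates $\xi^\circ,v^\circ$. They obey the same equations with $p^\circ=p(V)$ and $G^\circ=-SV$. By Lemma \ref{ref}, $|v^\circ|\le1$, while $\xi^\circ$, $|G^\circ|$ and $-p^\circ$ are at most $C$.

At time $t_0$ we have $M_y\le\Xi^2\le4M_y$. By \eqref{mass} and Lemma \ref{ref}(c), we may advance the clock of each reference neuron so that $\xi^\circ(t_0)=\Xi(t_0)$ and $|v^\circ(t_0)|\le C\sqrt\eps$. Define
\[
\omega_y=\log(\Xi/\xi^\circ),\qquad q_j=e^{\omega_y}v_j-v^\circ,\qquad D=\max\big\{|\omega_1|,\ |\omega_{-1}|,\ 100\max_j|q_j|\big\},
\]
where the last maximum covers both signs. By \eqref{aligned}, $D(t_0)\le C\eps^c$.

Suppose that $D$ is below a small constant. By \eqref{stereo},
\begin{equation}\label{close}
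|v_j-v^\circ|+|\theta_j-\vartheta|+|\hat U_y-V|+\big|M_y-|V|\big|\le CD .
\end{equation}
All neurons are then oriented and $\pi(\theta_j)\le CD+\zeta$. Lemma \ref{gate}(b) and \eqref{B} give $|G_j-G^\circ|\le C(D+\zeta)$. Since $\dot\Xi/\Xi$ is an average of the numbers $\dot\xi_j/\xi_j$, \eqref{cone} yields
\begin{equation}\label{cancel}
\dot\omega_y=p-p^\circ+O(D+\zeta),\qquad\dot q_j=-p^\circ q_j+O(D+\zeta).
\end{equation}
The term $p$ has cancelled from the second equation. Hence $\frac d{dt}|q_j|\le C(D+\zeta)$.

In the first equation the large term has a favorable sign. Writing $\omega=\omega_y$, we obtain from \eqref{stereo}
\[
p-p^\circ=-\frac{K(\xi^\circ)^2}4\Big[(e^{2\omega}-1)+(1-e^{-2\omega})|v^\circ|^4-e^{-2\omega}\sum_{\chi_j=y}\frac{\xi_j^2}{\Xi^2}\big(|v^\circ+q_j|^4-|v^\circ|^4\big)\Big].
\]
Let $D\le1/2$. The first two terms in the bracket have the sign of $\omega$, and the first has size at least $|\omega|$. The last has size at most $32e\max_j|q_j|\le D$. So $\omega(p-p^\circ)\le0$ whenever $|\omega|=D$.

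The function $D$ is a maximum of finitely many absolutely continuous functions. Thus $\dot D\le C(D+\zeta)$ almost everywhere, and $D(t)\le C\eps^ce^{C(t-t_0)}$ as long as this bound is small. Take $T=t_0+c_2\log(1/\eps)\le\log(1/\eps)$ with $c_2$ small. By \eqref{close} and Lemma \ref{ref}(b), there is $c_3\in(0,1)$ such that $\Delta=\eps^{c_3}$ satisfies
\begin{equation}\label{T}
\max_j\delta_j(T)\le\Delta,\qquad\big|M_y(T)-|U_y|\big|\le\Delta,\qquad\zeta\le\Delta^2 .
\end{equation}
By increasing $C_0$ we can make $\Delta$ smaller than any fixed power of $1/\mu$. If $\lambda=0$, we can make it smaller than any fixed power of $1/n$.

\medskip\noindent\underline{\textbf{Stage 3: no neuron escapes when $\lambda>0$}}\medskip

By \eqref{res},
\begin{equation}\label{diff}
u_i-u_i^*=-y_i(\hat U_{y_i}-U_{y_i})^Tx_i-\sum_j\chi_jm_jN_{ij}.
\end{equation}
Put $J^*=J_1(U_1)+J_{-1}(U_{-1})$. Expand $\|u\|_n^2$ around $u^*$, and use $B_y(U_y)=\lambda\theta_y^*$ and $1-\theta_j^T\theta^*_{\chi_j}=\delta_j^2/2$. This gives the exact identity
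\begin{equation}\label{energy}
\cL-J^*=\frac12\|u-u^*\|_n^2+\sum_jm_j\Big(\frac\lambda2\delta_j^2-\chi_j\langle u^*,N_j\rangle_n\Big).
\end{equation}
By \eqref{gamma}, \eqref{T} and \eqref{diff}, the right side is at most $C\mu^2\Delta^2$ at time $T$. The same bound holds for all $t\ge T$ because $\cL$ is nonincreasing. Also $M\le\cL/\lambda\le C$.

As long as $\max_j\delta_j\le c_1$, each bracket in \eqref{energy} is at least $-C\zeta$ by \eqref{gamma}. Hence $\|u-u^*\|_n\le C\mu\Delta$. This controls the force on every neuron, however small its mass:
\[
|F_j-\lambda\theta_{\chi_j}^*|\le\frac\lambda4\delta_j+C\zeta+2\mu\|u-u^*\|_n\le\frac\lambda4\delta_j+C\mu^2\Delta .
\]
By \eqref{sphere}, $\dot\delta_j\le-\frac\lambda2\delta_j+C\mu^2\Delta$. Therefore $\delta_j\le C\mu^2\Delta<c_1$ for all $t\ge T$.

Averaging \eqref{diff} over class $y$ gives $|(\hat U_y-U_y)^T\bar x|\le C\mu^2\Delta$. Moreover $\hat U_y-U_y=(M_y-|U_y|)\theta_y^*+O(\mu^2\Delta)$ and $\bar\eta^T\theta_y^*\ge3c_1$. We conclude that
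\begin{equation}\label{forever}
\sup_{t\ge T}\Big(\max_j\delta_j+\max_y\big|M_y-|U_y|\big|\Big)\le C\mu^2\Delta .
\end{equation}

\medskip\noindent\underline{\textbf{Stage 3 when $\lambda=0$}}\medskip

Here we may assume that $\Delta\le n^{-3}$ and $\mu^2\le n$. Suppose that $\max_j\delta_j\le1/n$ and $M_y\ge1/4$ for both $y$, as is true at time $T$. Lemma \ref{gate}(a) gives $\|\one_{W_j}\|_n<n^{-1/2}$, so every $W_j$ is empty. Thus $F_j=B_y(\hat U_y)=-H_y(\hat U_y-U_y)$ for $\chi_j=y$, and
\[
\frac d{dt}\hat U_y=\sum_{\chi_j=y}m_j(I+\theta_j\theta_j^T)B_y(\hat U_y).
\]
Let $E_y=J_y(\hat U_y)-J_y(U_y)$. By \eqref{E}, $cE_y\le|B_y(\hat U_y)|^2\le C\mu^2E_y$. Hence $\dot E_y\le-M_y|B_y(\hat U_y)|^2\le-cE_y$. Since $E_y(T)\le C\mu^2\Delta^2$, the integral of $|F_j|$ after time $T$ is at most $C\mu^2\Delta$.

By \eqref{polar}, the total variations of $\theta_j$ and $\log m_j$ are at most $C\mu^2\Delta$. So the supposition persists forever and \eqref{forever} holds. In addition, the weights converge and $\cL\to J^*$.

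\medskip\noindent\underline{\textbf{Finding the asymptotics of $r_y$ and $s_y$}}\medskip

Put $\alpha_y=\alpha\rho_y$. Let $\nu_y=1/(\alpha_y\mu^2)$ if $\mu$ is fixed, and $\nu_y=0$ if $\mu\to\infty$. For $\lambda=0$ let $\tau_y=\min(1,1/\alpha_y)$. For $\lambda>0$ let $\tau_y$ be the unique root in $(0,\min(1,1/\alpha_y))$ of
\begin{equation}\label{tau}
\frac{(1-\tau)(1-\alpha_y\tau)}{\sqrt{1-\alpha_y\tau^2}}\cdot\frac{\sqrt{1+\nu_y}}{\tau+\nu_y}=\alpha\lambda .
\end{equation}
Section \ref{Srmt} shows that, in probability,
\begin{equation}\label{limits}
s_y\to s_y^*=\frac{\tau_y}{\tau_y+\nu_y},\qquad r_y\to r_y^*=\frac{(s_y^*)^2(1+\nu_y)}{1-\alpha_y\tau_y^2},\qquad U_1^TU_{-1}\to-s_1^*s_{-1}^* .
\end{equation}
For fixed $\mu$, let $\uR^*$ and $\oR^*$ be the expressions \eqref{R} at these limits. With $\nu_y=0$, define
\begin{equation}\label{exps}
\kappa_y=1-\alpha_y\tau_y^2,\qquad I(\alpha,\lambda)=\min(\kappa_1,\kappa_{-1}),\qquad I'(\alpha,\lambda)=\frac4{2+1/\kappa_1+1/\kappa_{-1}} .
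\end{equation}
Note that $I\le I'\le4I$. We can now state the main result.

\begin{theorem}\label{main}
Fix $\alpha>0$, $\rho_1\in(0,1)$ and $\lambda\ge0$. There are $C_0,c_0>0$ such that, under (A1)--(A3) and with probability tending to one, the following hold for every gradient flow and all $t\ge\log(1/\eps)$.
\begin{itemize}
\item[(i)] $\max_j|M_{\chi_j}\theta_j-U_{\chi_j}|\le\eps^{c_0}$.
\item[(ii)] If $\mu$ is fixed, then
\[
(1-\eps^{c_0})\uR^*\le\uR(f_t)\le\oR(f_t)\le(1+\eps^{c_0})\oR^* .
\]
If also $k\le e^{\mu^2}$, then $\uR(f_t)/\uR^*$ and $\oR(f_t)/\oR^*$ are both within $\eps^{c_0}$ of $1$.
\item[(iii)] If $\mu\to\infty$, however slowly, then uniformly in $t$
\[
e^{-\mu^2(I'+o(1))/2}\le\uR(f_t)\le\oR(f_t)\le e^{-\mu^2(I+o(1))/2}.
\]
The two outer inequalities are equalities if $k\le e^{\mu^2}$.
\item[(iv)] If $\lambda=0$, the weights converge as $t\to\infty$. The limit interpolates the training data if and only if $\alpha\max(\rho_1,\rho_{-1})<1$. Its loss is $\cL=\frac12\sum_y(\rho_y-1/\alpha)_++o(1)$.
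\end{itemize}
Moreover, $\uR^*=e^{-\mu^2(I'+o(1))/2}$ and $\oR^*=e^{-\mu^2(I+o(1))/2}$ as $\mu\to\infty$.
\end{theorem}

\begin{proof}
By \eqref{forever}, the left side of (i) is at most $C\mu^2\eps^{c_3}\le\eps^{c_3/2}$. Lemma \ref{ref}(a) gives $s_y\ge1/4$. So Theorem \ref{gen} applies with $\delta=\eps^{c_3/2}$. Together with \eqref{limits} this proves (i) and (ii), with $c_0=c_3/4$. Part (iv) follows from Stage 3 and the value of $J^*$ found in Section \ref{Srmt}.

For (iii) and the last statement we estimate \eqref{R}. As $\mu\to\infty$, the mean of $(X,X')/\mu$ tends to $(1,-1)$. Its covariance is $\mu^{-2}(\Sigma+o(1))$, where $\Sigma$ has diagonal $(1/\kappa_y,1/\kappa_{-y})$ and off-diagonal entry $-1$. This matrix is positive definite because $0<\kappa_{\pm1}<1$. The exponent of each event in \eqref{R} is therefore its squared distance from $(1,-1)$ in the metric $\Sigma^{-1}$.

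The half-planes $\{X\le0\}$ and $\{X\le X'\}$ have squared distances $\kappa_y$ and $I'$. Their union is the event in $\oR$, so $\oR$ has exponent $I$. The event in $\uR$ lies in the second half-plane. Both coordinates of the nearest point of that half-plane equal $\frac{I'}4(1/\kappa_{-y}-1/\kappa_y)$. For at least one $y$ this is nonnegative, and then the point belongs to the closure of $\{\sigma(X)<X'\}$. So $\uR$ has exponent $I'$.
\end{proof}

The condition $k\le e^{\mu^2}$ is used only to control the sign of $f_t$ where $f^*$ vanishes. For larger widths the error lies between two explicit curves whose exponents have the same zeros.

\section{Theoretical generalization error curves for square loss}

\subsection{Effect of regularization}
Take $\nu_y=0$. The left side of \eqref{tau} decreases in $\tau$, so $I(\alpha,\lambda)$ increases with $\lambda$. It tends to \eqref{I0} as $\lambda\to0$. The first factor in \eqref{tau} is at most one, so $\tau_y\le1/(\alpha\lambda)$ and
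\[
I(\alpha,\lambda)\ge1-1/\lambda\qquad\text{for every }\alpha .
\]
Thus strong weight decay flattens the whole curve and brings the exponent close to its optimal value. On the other hand, at $\alpha=1/\rho_y$ equation \eqref{tau} reads
\begin{equation}\label{height}
\kappa_y^{3/2}=\alpha\lambda\tau_y(1+\tau_y)^2\le4\alpha\lambda .
\end{equation}
At these two ratios the exponent vanishes like $\lambda^{2/3}$.

\subsection{Equal and unequal cluster sizes}
Theorem \ref{main}(ii), its last statement and \eqref{height} show that the peaks are present at a fixed signal strength.

\begin{corollary}\label{peaks}
Fix $\lambda>0$ and a finite set $\mathcal A$ of ratios other than $1/\rho_1$ and $1/\rho_{-1}$. Let $\mu$ be a sufficiently large constant and assume (A1) and (A2). With probability tending to one, for all $t\ge\log(1/\eps)$,
\begin{align*}
\uR(f_t)&\ge\exp\big(-6(\alpha\lambda)^{2/3}\mu^2\big)&&\text{if }\alpha\in\{1/\rho_1,1/\rho_{-1}\},\\
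\oR(f_t)&\le\exp\big(-I(\alpha,0)\,\mu^2/3\big)&&\text{if }\alpha\in\mathcal A .
\end{align*}
\end{corollary}

The number $I(\alpha,0)$ is positive on $\mathcal A$ and does not depend on $\lambda$. Choose points of $\mathcal A$ below, between and above the ratios $1/\rho_{\pm1}$, and take $\lambda$ small. The test error then rises and falls once if $\rho_1=1/2$, and twice if $\rho_1\ne1/2$. This holds under every rule for ties.

A first descent precedes these peaks. Suppose that $n=o(\sqrt d)$. Given the labels, the $\chi^2$-divergence of the $n+1$ training and test inputs from pure noise is $\E\exp((n+1)\mu^2\eta^T\eta')-1\to0$, where $\eta'$ is an independent copy of $\eta$. Every method then has expected error at least $\min_y\rho_y-o(1)$.

\subsection{Test error of the global minimizer}
It is natural to study a trained network through the global minimizer of its objective, as \cite{ABS} proposes. The next result shows that the two behave very differently at the peaks.

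\begin{theorem}\label{global}
There are $c_*,C_*>0$, depending only on $\alpha$ and $\rho_1$, with the following property. If $\mu\ge C_*$, then with probability tending to one, for all $\lambda\in(0,1]$ and all $k\ge2+1/\lambda$, every global minimizer $f$ of $\cL$ satisfies $\oR(f)\le e^{-c_*\mu^2}$.
\end{theorem}

\begin{proof}
Constants in this proof do not depend on $\lambda$. Two neurons of total mass $2$ realize $h(x)=\eta^Tx$. They leave the residual $-Z\eta$, and $\|Z\eta\|_n\le L$. By Lemma \ref{fit} below, this residual is a convex combination of vectors $\pm C(\sigma(\theta^Tx_i))_i$ with unit $\theta\perp\eta$. Each of these has $\|\cdot\|_n$-norm at most $CL$.

Following Maurey's sampling argument \cite{Pis}, average $k-2$ independent draws from this combination. The mean squared error is at most $C/(k-2)\le C\lambda$, and the added mass is $C$. Hence $\min\cL\le C\lambda$.

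A global minimizer therefore has $\sum_j|a_j||w_j|\le C$ and $\|u\|_n\le C$. The first bound gives $\|(h(x_i)-h(\mu y_i\eta))_i\|_n\le C$. Combined with the second, it gives $yh(\mu y\eta)\ge\mu-C$ for both $y$. The function $z\mapsto yh(\mu y\eta+z)$ is $C$-Lipschitz, and its mean is at least $\mu-C-\sum_j|a_j||w_j|$. Gaussian concentration completes the proof.
\end{proof}

The constant $c_*$ does not depend on $\lambda$, whereas the exponent of the trained network at a peak is $O(\lambda^{2/3})$. Given any power $A$, take $\lambda$ small and then $\mu$ large. At $\alpha=1/\rho_y$, the error of every global minimizer is then below the $A$-th power of the error of gradient flow, for the same data, width and objective.

Lemma \ref{fit} and Carath\'eodory's theorem also show that $n+1$ neurons can interpolate the data at every ratio $\alpha$. For such widths, the failure to interpolate in Theorem \ref{main}(iv) is likewise caused by the training.

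\section{Conclusion}
We determined the outcome of gradient flow for a two-layer ReLU classifier when $n$ is proportional to $d$. From small weights, the network keeps one direction for each class, regardless of its width. Its interpolation threshold and the peaks of its test error are therefore set by the ratios $n_y/d$. Strong weight decay flattens the peaks, and global minimization gives a much smaller error at them.

The theory has limits. It requires a large signal strength, so the errors are small in absolute terms, and the value $\mu=1$ of \cite{ABS} is not covered. It concerns the square loss, continuous time, balanced initial weights and neurons without biases. For $\lambda=0$ it requires $\mu^2\ge C\log n$ and excludes the critical ratios themselves. We leave open what happens under a weak signal, and whether a problem with many classes has a peak for each class.

\appendix
\renewcommand{\thesection}{S}
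\section{Supplementary material}

\subsection{The reference neuron: proof of Lemma \ref{ref}}\label{Sref}
Write $p=p(V)$ and $J=J_y$, and note that $3/4\le\mu/|\bar x|\le2$. The flow stays in the range of $H_y$ and satisfies
\begin{equation}\label{Vdot}
\dot V=-|V|(I+\vartheta\vartheta^T)\nabla J(V),\qquad-\nabla J(V)=p\bar\eta-SV-\lambda\vartheta .
\end{equation}
Initially $p>\mu$. Let $t_1$ be the first time at which $p=\mu$. Before $t_1$ we have $V^T\bar\eta\le2$. As long as $\vartheta^T\bar\eta\ge1/2$, it follows that $|V|\le4$ and
\[
\frac d{dt}\vartheta^T\bar\eta\ge p\big(1-(\vartheta^T\bar\eta)^2\big)-C,\qquad\frac d{dt}\log|V|\ge p-C\ge p/2 .
\]
The first inequality keeps $\vartheta^T\bar\eta\ge1/2$ up to $t_1$. We have $p\ge K/4$ while $|V|\le1/2$, and $|V(0)|=e^{-2\mu^2}$. So the second inequality gives $t_1\le C$. By \eqref{B}, $J(V(t_1))\le C_2$.

Let $\Omega$ be the set of $U$ in the range of $H_y$ with $J(U)\le C_2$. It is convex, it contains $U_y$, and it contains $V(t)$ for $t\ge t_1$. On $\Omega$ we have $p(U)^2\le2KC_2$, which gives $U^T\bar\eta\ge1/2$.

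We claim that $|U|\le C$ on $\Omega$ and that $J$ is $c$-strongly convex there. For $\lambda=0$, strong convexity is part of \eqref{E}. It bounds the diameter of $\Omega$, and $|V(t_1)|\le4$. For $\lambda>0$ we have $|U|\le C_2/\lambda$, so $\theta=U/|U|$ satisfies $\theta^T\bar\eta\ge c$. Then
\[
v^T\nabla^2J(U)v\ge K(v^T\bar\eta)^2+\frac\lambda{|U|}|(I-\theta\theta^T)v|^2\ge c|v|^2,
\]
because $|v^T\theta|\,\theta^T\bar\eta\le|v^T\bar\eta|+|(I-\theta\theta^T)v|$. This proves the claim, part (a), and the bound $\vartheta^T\bar\eta\ge3c_1$.

For $t\ge t_1$, \eqref{Vdot} gives $\dot J\le-\frac12|\nabla J|^2\le-c(J-J(U_y))$. Hence $|V-U_y|\le Ce^{-ct}$. We have $|\dot\vartheta|\le C\mu^2$ before $t_1$, and $|\dot\vartheta|\le|\nabla J|\le C\mu^2|V-U_y|$ afterwards. This bounds the length. Also
\[
\dot p=-K|V|\big[p\big(1+(\vartheta^T\bar\eta)^2\big)+O(1)\big],
\]
which is positive when $p\le-C$. This proves (b).

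The quantity $|w|+w^T\bar\eta$ starts at $2e^{-\mu^2}$ and eventually exceeds $1/2$. Until it first equals $\xi$, we have $|V|\le\xi^2\le1/4$ and $p\ge K/2$. Part (c) follows from \eqref{sphere} with $v=\bar\eta$ and $|E|\le L^2\xi^2$. \qed

\subsection{Properties of the sample: proof of Lemma \ref{prob}}\label{Sprob}
We use the following bound \cite{DS}. For $a\ge b$, all singular values of an $a\times b$ standard Gaussian matrix lie in $[\sqrt a-\sqrt b-t,\sqrt a+\sqrt b+t]$ with probability at least $1-2e^{-t^2/2}$.

With the law of large numbers, this gives the first line of \eqref{E}. If $\alpha_y>1$, the second line follows from $H_y\succeq S$, since $nS$ is Wishart with $n_y-1$ degrees of freedom. If $\alpha_y<1$, it follows because the Gram matrix of class $y$ dominates that of its projection onto $\eta^\perp$.

For each $j$, $\PP(|\beta_j(0)|>1/(4\mu))\le2e^{-d/(32\mu^2)}$. Given $\eta$, the numbers $z_i^T\phi_j(0)$ are independent standard normal variables. So the counting statement fails with probability at most $e^{-cn}$. Assumption (A1) permits a union bound over $j$.

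To bound $\zeta$, fix $y$ and condition on $\eta$, the labels, $\bar x$ and $S$. These determine the curve $\vartheta_y$. We may assume that $n_y\ge\rho_yn/2$, $|\bar x-\mu y\eta|\le C$, $\|S\|\le L^2$, and that the curve has length at most $C\mu^2$. All four conditions depend only on the conditioned variables.

Fix a point $\theta$ of the curve. Outside class $y$, the numbers $z_i^T\theta$ are independent standard normal variables. Inside class $y$ their average is $O(1)$, and the centered vector has squared length $n\theta^TS\theta\le nL^2$. Its direction is uniform in $\one^\perp$, because rotations of the class sample that fix $\one$ preserve its law, $\bar x$ and $S$. We can represent this direction by centering and normalizing a standard Gaussian vector. So there are independent standard normal variables $\psi_1,\dots,\psi_n$ such that, outside probability $e^{-cn}$,
\[
|z_i^T\theta|\le C(1+|\psi_i|)\qquad\text{for all }i .
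\]
For large $\mu$, the variables $Y_i=(C+C|\psi_i|-\gamma\mu)_+^2$ satisfy $\E Y_i^2\le b^8$, where $b=e^{-c\mu^2}$. By Chebyshev's inequality, $\PP(\pi(\theta)^2>2b^2)\le b^4/n+e^{-cn}$.

The curve has a $b$-net of at most $C\mu^2/b$ points. Since $\mu^2=o(n)$, the union bound over this net tends to zero. The Lipschitz property of $\pi$ then gives $\zeta\le(L+2)b$. Finally, $e^{-\mu^2}\le\eps$ by (A2). \qed

\subsection{Limits of the class-wise fits}\label{Srmt}
This is a standard resolvent calculation of the kind used in \cite{DW}. For $\ell>0$, let $Q=(S+\ell I)^{-1}$, $\hat\rho=n_y/n$ and
\[
U(\ell)=\hat\rho\mu(H_y+\ell I)^{-1}\bar x=\frac{\hat\rho\mu}{1+\hat\rho\,\bar x^TQ\bar x}\,Q\bar x .
\]
By the Marchenko--Pastur theorem \cite{MP}, $\frac1d\operatorname{tr}Q\to g$ and $\frac1d\operatorname{tr}Q^2\to-g'$, where $g(\ell)>0$ solves $1/g=\ell+\rho_y/(1+g/\alpha)$. In terms of $\tau=g/(\alpha+g)$, this equation and its derivative read
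\[
\ell=\frac{(1-\tau)(1-\alpha_y\tau)}{\alpha\tau},\qquad-\frac{g'}{g^2}=\frac1{1-\alpha_y\tau^2}.
\]
Given the labels, $S$ is rotation invariant and independent of $(\bar x,\eta)$. Hence $Q$ and $Q^2$ may be replaced by $gI$ and $-g'I$ in bilinear forms in $\bar x/\mu$ and $\eta$. Also $|\bar x|^2/\mu^2\to1+\nu_y$ and $y\bar x^T\eta/\mu\to1$. Therefore
\[
yU(\ell)^T\eta\to\frac g{\alpha\nu_y+(1+\nu_y)g}=\frac\tau{\tau+\nu_y},\qquad
|U(\ell)|^2\to\Big(\frac\tau{\tau+\nu_y}\Big)^2\frac{1+\nu_y}{1-\alpha_y\tau^2}.
\]

For $\lambda>0$, stationarity gives $U_y=U(\ell)$ with $\ell|U(\ell)|=\lambda$. The limit of this equation is \eqref{tau}. The first factor in \eqref{tau} has logarithmic derivative
\[
-\frac1{1-\tau}-\frac{\alpha_y}{1-\alpha_y\tau}+\frac{\alpha_y\tau}{1-\alpha_y\tau^2}<0,
\]
and it decreases from $1$ to $0$. So there is exactly one root when $\rho_y\mu^2>\lambda$. The function $\ell|U(\ell)|$ is increasing, so the random root converges to the deterministic one. Since $|U'(\ell)|\le|U(\ell)|/\ell$, the first two limits in \eqref{limits} follow. For $\lambda=0$ they follow by letting $\ell\to0$, because \eqref{E} gives $|U(\ell)-U_y|\le C\ell$.

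Given $\eta$ and the labels, $U_1$ and $U_{-1}$ are independent, and their laws are invariant under rotations that fix $\eta$. Their components in $\eta^\perp$ are thus asymptotically orthogonal. This gives the third limit.

Finally let $\lambda=0$, so that $\mu\to\infty$. If $\alpha_y<1$, the points of class $y$ are linearly independent and $J_y(U_y)=0$. If $\alpha_y>1$, the spectrum of $S$ is bounded away from zero and
\[
2J_y(U_y)=\frac{\hat\rho\mu^2}{1+\hat\rho\,\bar x^TS^{-1}\bar x}\to\frac1{g(0)}=\rho_y-\frac1\alpha .
\]

\subsection{Fitting a residual with bounded weights}
We fit a residual by finding neurons correlated with it, an idea also used in \cite{BELM}.

\begin{lemma}\label{fit}
There is $c=c(\alpha)>0$ such that, with probability tending to one, the convex hull of the vectors $\pm(\sigma(\theta^Tx_i))_i$, over unit $\theta\perp\eta$, contains $\{v:\|v\|_n\le c\}$.
\end{lemma}

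\begin{proof}
Let $\|v\|_*=\sup_\theta|\frac1n\sum_iv_i\sigma(\theta^Tx_i)|$, the supremum being over unit $\theta\perp\eta$. By separation, it suffices to prove $\|v\|_*\ge c\|v\|_n$ for all $v\ne0$.

Let $\tilde z_i$ be the projection of $z_i$ onto $\eta^\perp$, and let $\Gamma=(\tilde z_i^T\tilde z_l/d)_{i,l}$. Fix a small $\delta>0$. The singular value bound in Section \ref{Sprob} and a union bound give $\beta=\beta(\alpha,\delta)\in(0,1/4)$ with the following property. With probability tending to one, $\|\Gamma-I\|\le C$, and every principal submatrix of $\Gamma-I$ of order at most $2N$ has norm at most $\delta$, where $N=\lceil\beta n\rceil$. Constants $C$ below do not depend on $\delta$.

Let $A$ index the $N$ largest $|v_i|$. After replacing $v$ by $-v$ if necessary, the positive part $q=(v\one_A)_+$ satisfies $|q|^2\ge|v\one_A|^2/2\ge\beta|v|^2/2$. Put $w=\frac1d\sum_iq_i\tilde z_i$ and $b=(\Gamma-I)q$. Then $|w|^2\le2|q|^2/d$, $|b|\le C|q|$ and $w^Tx_i=q_i+b_i$. Enlarge $A$ to $A'$ by adding the indices of the $N$ largest remaining $|b_i|$. We have
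\[
|b\one_{A'}|\le\delta|q|,\quad|v\one_{A'}|\le2|q|,\qquad
|b_i|\le\frac{\delta|q|}{\sqrt N},\quad|v_i|\le\frac{2|q|}{\sqrt N}\quad(i\notin A').
\]

Let $G$ be a centered Gaussian vector in $\eta^\perp$ with covariance $I/d$. Define
\[
\varphi_R(x)=\E_G\big[\,|(w+RG)^Tx|-|RG^Tx|\,\big],\qquad\varphi=2\varphi_{2R}-\varphi_R,\qquad R=\sqrt{\delta/N}\,|q| .
\]
For a standard normal $\psi$, the function $\Psi(t)=\E|t+\psi|-\E|\psi|$ equals both $|t|+O(1)$ and $t^2/\sqrt{2\pi}+O(t^4)$, uniformly on $\R$. Also $\varphi_R(x_i)=R_i\Psi(w^Tx_i/R_i)$ with $R_i=R\sqrt{\Gamma_{ii}}$. The quadratic terms cancel in $\varphi$. Hence $\varphi(x_i)=q_i+O(|b_i|+R)$ on $A'$, and $\varphi(x_i)=O(b_i^4/R^3)$ outside $A'$. It follows that
\[
\sum_iv_i\varphi(x_i)\ge|q|^2-C|q|\big(\delta|q|+R\sqrt N\big)-C\frac{|q|}{\sqrt N}\cdot\frac{\delta^2|q|^4}{NR^3}\ge(1-C\sqrt\delta)|q|^2 .
\]
Choose $\delta$ so that this is at least $|q|^2/2$. Since $|t|=\sigma(t)+\sigma(-t)$, the left side is at most $Cn(|w|+R)\|v\|_*\le C\sqrt{n/\beta}\,|q|\,\|v\|_*$. Therefore $\|v\|_*\ge c|q|/\sqrt n\ge c\|v\|_n$.
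\end{proof}

\end{document}
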